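# Symmetric Multi-user Cognitive Interference Channels with Weak Cross Links: A Short Proof of the Constant Gap Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $K$-user Gaussian cognitive interference channel, $K\ge3$, whose first $K-1$ receivers have direct gain $d$, cross gain $g$, and gain $c$ from transmitter $K$, with $(K-1)|g|^2\le|c|^2\le d^2$. Maamari, Tuninetti and Devroye showed that cognition at transmitter $K$ alone comes within a constant gap of the sum-capacity under cumulative message sharing. This paper gives a short, self-contained proof. The converse uses one genie and one change of basis. The scheme uses point-to-point codes and a scalar modulo operation, without rate splitting or binning. The gap improves to $\log_2(440K(K-1))$ bits. If the direct link of user $K$ has magnitude at most $|c|$ (a threshold misprinted in the original), transmitter $K$ may act purely as a relay, with gap $\log_2(80K)$. For the companion three-user linear deterministic theorem, we prove the part that holds and show that the rest fails.

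## I. Introduction

In an overlay cognitive network, some transmitters learn the messages of others before transmission starts. Every shared message has to be delivered over a backhaul, so it is natural to ask how little sharing is enough.

### A. Motivation

Maamari, Tuninetti and Devroye [1] answered this question for symmetric Gaussian networks satisfying $(K-1)|g|^2\le|c|^2\le d^2$. Their main $K$-user result [1, Theorem 7] says that one fully cognitive transmitter loses only a bounded number of bits compared with a network in which every transmitter knows all messages of lower index.

The proof below rests on one observation: the first $K-1$ receivers all see the same interference. One transmitter can therefore cancel it everywhere, and in the converse it occupies only one dimension.

### B. Contributions

1. We prove [1, Theorem 7] for all $K\ge3$, with its misprinted threshold corrected (Remark 1). The Gaussian proof needs only Fano's inequality, the Gaussian maximum entropy bound and the point-to-point coding theorem.
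2. In the same regime, we reduce the two gaps of [1], which have order $K$ and $\sqrt K$, to order $\log K$. The new gaps are smaller for every $K\ge3$.
3. We give a short proof of the three-user deterministic result [1, Theorem 4] outside a regime of very strong interference, and show that it is false in that regime.

### C. Paper Organization

Section II defines the models and Section III reviews earlier work. Section IV gives the outer bound. Section V treats the deterministic channel and is independent of the Gaussian argument. Section VI proves the main theorem. The Appendix compares its constants with those of [1].

## II. Channel Models

### A. Notation

Logarithms are to base two, $n:=K-1\ge2$, and $\mathcal N(0,P)$ is the circularly symmetric complex Gaussian law. The *power* of a length-$N$ random sequence is $\mathsf P(X):=\mathbb E\|X^N\|^2/N$. We use two standard facts.

* **Maximum entropy.** If $V\in\mathbb C^m$ and $\mathbb E\|V\|^2\le mP$, then $h(V)\le m\log(\pi eP)$.
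* **Linear estimation.** Let $Y=\gamma X+Z$, where $\mathsf P(X)\le P$, and $Z$ is independent of $X$ with mean zero and power $\sigma^2>0$. For $\mu=P\gamma^*/(\sigma^2+|\gamma|^2P)$, expanding the square gives
$$\mathsf P(X-\mu Y)\le \frac{P}{1+|\gamma|^2P/\sigma^2}.\tag{1}$$

### B. Message Knowledge Structures

The messages $W_1,\dots,W_K$ are independent and uniform. Receiver $j$ must decode $W_j$ with vanishing average error probability. We compare three structures.

* *Cumulative message sharing* (CMS): transmitter $j$ knows $W_1,\dots,W_j$.
* *Cognitive-only message sharing* (CoMS): transmitter $K$ knows all messages, and each primary transmitter $j\le n$ knows only $W_j$.
* *Cognitive relay* (CR): CoMS with no message for user $K$.

Their sum-capacities satisfy $C_{\rm CR}\le C_{\rm CoMS}\le C_{\rm CMS}$.

### C. The Gaussian Channel

We write $d\ge0$ and $g,c,b\in\mathbb C$ for the gains called $|h_{\rm d}|,h_{\rm i},h_{\rm c},h_{KK}$ in [1]. With $a:=d-g$, the outputs are
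$$Y_j=aX_j+\Big(g\sum_{k\le n}X_k+cX_K\Big)+Z_j,\qquad j\le n,\tag{2}$$
$$Y_K=\sum_{k\le n}h_{Kk}X_k+bX_K+Z_K.$$
The gains $h_{Kk}$ are arbitrary, and every input has power at most one. The noises are $\mathcal N(0,1)$ and i.i.d. in time. Each error probability depends on only one receiver's noise, so we may take the noises independent across receivers. The regime of interest is
$$n|g|^2\le|c|^2\le d^2.\tag{3}$$

### D. The Linear Deterministic Approximation (LDA)

In this model [2], inputs and outputs lie in $\mathbb F_2^m$. A link of gain $k$ moves the top $k$ bits of its input to the lowest $k$ levels and discards the rest. Its range is denoted by $L_k$. Each receiver observes the sum of its incoming links.

We take $K=3$. Receivers 1 and 2 have direct, cross and cognitive links $\mathbf H_{\rm d},\mathbf H_{\rm i},\mathbf H_{\rm c}$ of gains $n_{\rm d},n_{\rm i},n_{\rm c}$, so that
$$Y_j=(\mathbf H_{\rm d}+\mathbf H_{\rm i})X_j+\big(\mathbf H_{\rm i}(X_1+X_2)+\mathbf H_{\rm c}X_3\big),\qquad j=1,2.\tag{4}$$
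Receiver 3 has direct gain $n_{33}$ and arbitrary cross gains.

## III. Survey

### A. Two Users

Rini, Tuninetti and Devroye [3, Theorem 6] bounded the two-user sum-rate by giving the primary message and output to the cognitive receiver. Section IV applies their argument with all primary users merged into one. Dytso, Rini, Devroye and Tuninetti [4] used a cognitive relay to neutralize interference at two receivers simultaneously. The relay schemes in Section V are versions of theirs.

### B. $K$ Users

Using nested side information, Maamari, Tuninetti and Devroye [5] bounded $C_{\rm CMS}$ by
$$\overline C:=\sup_{P_{X_1,\dots,X_K}}\ \sum_{j=1}^K I\big(Y_j;X_{[j:K]}\mid X_{[1:j-1]},Y_{[1:j-1]}\big).\tag{5}$$
Here the inputs satisfy the power constraints and the noises are independent. Optimizing the noise correlation can only lower this bound.

Put $s=\sqrt n$, $A=\big(\frac{2s+n-1}{s-1}\big)^2$ and $\kappa=(K^2-2)/n^2$. Under (3), [1, Theorem 7] states that the CMS outer bound is achieved to within
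$$\Gamma_1=\log A+n$$
by a CR scheme when $|b|\le|c|$ (see Remark 1), and otherwise to within
$$\Gamma_2=\log(A\kappa^n)+2(n-1)\log\frac{s+1}{s-1}$$
by a CoMS scheme.

The converse in [1] imports (5) and its term-by-term evaluation from [5]. The CoMS scheme splits each primary signal into a neutralized and a private stream, and its rate for user $K$ calls for dirty paper coding [6].

We keep two ingredients of [1], [5]: the neutralizing signal and the estimate for receiver $K$. We replace the nested side information by a single rotation, and we drop the rate splitting.

### C. Modulo Precoding

In place of dirty paper coding we use the scalar precoder of Tomlinson [7] and of Harashima and Miyakawa [8]. Its analysis for known interference is standard [9], and it has been applied to overlay cognitive radio before [10]. Keeping a signal below the noise level of unintended receivers is an idea familiar from [11].

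## IV. Outer Bound

Write $\mathbf W,\mathbf X,\mathbf Y$ for the messages, inputs and outputs of the first $n$ users. Define
$$\Phi:=\sup\ \frac1N\Big[h(\mathbf Y^N)+h(Y_K^N\mid\mathbf X^N,\mathbf Y^N)\Big]-K\log(\pi e).$$
The supremum is over all $N$ and all joint laws of the $K$ input sequences that satisfy the power constraints and are independent of the noise.

**Theorem 1.** *For the Gaussian channel, $C_{\rm CMS}\le\Phi$ and $\overline C\le\Phi$.*

*Proof.* By Fano's inequality and the independence of the messages,
$$
\begin{aligned}
N\Big(\sum_jR_j-o(1)\Big)&\le I(\mathbf W;\mathbf Y^N)+I(W_K;\mathbf Y^N,Y_K^N\mid\mathbf W)\\
&=h(\mathbf Y^N)+h(Y_K^N\mid\mathbf W,\mathbf Y^N)-NK\log(\pi e).
\end{aligned}
$$
Under CMS, $\mathbf X^N$ is a function of $\mathbf W$, which proves the first claim.

The $j$th term of (5) equals $h(Y_j\mid X_{[1:j-1]},Y_{[1:j-1]})-\log(\pi e)$. For $j\le n$, drop the inputs from the conditioning. The chain rule then gives the second claim, with $N=1$. ∎

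## V. Capacity Results for the LDA

Theorem 4 of [1], with its hypotheses read as in its proof, asserts that a cognitive relay attains $C_{\rm CMS}$ whenever
$$n_{33}\le n_{\rm c}\quad\text{and}\quad(n_{\rm i}\le n_{\rm c}\ \text{ or }\ n_{\rm i}\ge n_{\rm d}).\tag{6}$$
One more condition is needed. Let $q=\max\{n_{\rm d},n_{\rm i}\}$, $p=\max\{n_{\rm i}-n_{\rm c},0\}$, and
$$B:=\begin{cases}\max\{q,n_{\rm c}\}+q-p,&n_{\rm d}\ne n_{\rm i},\\ \max\{q,n_{\rm c}\},&n_{\rm d}=n_{\rm i}.\end{cases}$$

**Theorem 2.** *If $n_{33}\le n_{\rm c}$, then $C_{\rm CMS}\le B$. Under (6), $C_{\rm CMS}=B$, and $C_{\rm CR}=B$ if and only if*
$$n_{\rm i}+n_{\rm c}\le2\max\{n_{\rm d},n_{\rm c}\}.\tag{7}$$

*Proof.* The matrix $\mathbf H_{\rm d}+\mathbf H_{\rm i}$ vanishes if $n_{\rm d}=n_{\rm i}$. Otherwise it reads only the top $q$ bits and maps them onto $L_q$ by a unit triangular matrix.

*Converse.* Give an observer $Y_1$ and, if $n_{\rm d}\ne n_{\rm i}$, bits $p+1,\dots,q$ of $X_2$, counted from the top. This is at most $B$ bits per channel use. The observer decodes $W_1$, removes $X_1$, and reads the top $p$ bits of $X_2$ above level $n_{\rm c}$. It then forms
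$$Y_2=Y_1+(\mathbf H_{\rm d}+\mathbf H_{\rm i})(X_1+X_2)$$
and decodes $W_2$. It now knows $X_1$, $X_2$ and $\mathbf H_{\rm c}X_3$. Since $n_{33}\le n_{\rm c}$, it can form $Y_3$ and decode $W_3$. Fano's inequality gives $C_{\rm CMS}\le B$.

*Achievability under (6) and (7).* If $n_{\rm d}=n_{\rm i}$, serve user 1 alone, from its own transmitter or from the relay. Otherwise there are two cases.

If $n_{\rm i}\le n_{\rm c}$, the relay can set the common term in (4) to any element of $L_{n_{\rm c}}$. It clears the lowest $q$ levels and fills any higher ones with further bits for user 1. The sum-rate is $q+\max\{q,n_{\rm c}\}=B$.

If $n_{\rm i}>n_{\rm c}$, then (6) and (7) give $n_{\rm c}<n_{\rm d}<n_{\rm i}$ and $p/2\le n_{\rm d}-n_{\rm c}$. Each primary sends a common stream on its top $p$ bits and private data on the next $n_{\rm c}$ bits. The private data arrive within $L_{n_{\rm c}}$, and the relay cancels their contribution to the common term in (4). Above level $n_{\rm c}$, each receiver sees a multiple access channel with individual limits $n_{\rm d}-n_{\rm c}$ and $p$, and sum limit $p$. With uniform random codes, both receivers decode both common streams at any rate below $p/2$ each [12, Chapter 4]. They subtract these and read their private bits. This achieves the sum-rate $p+2n_{\rm c}=B$.

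*Failure of (7).* Now $n_{\rm i}>\max\{n_{\rm d},n_{\rm c}\}$ and $B=n_{\rm i}+n_{\rm c}$. In the CR model, a receiver given the other message sees at most $\max\{n_{\rm d},n_{\rm c}\}$ unknown bits per use, so $C_{\rm CR}<B$. Under CMS, set $X_1=0$. The map
$$(X_2,X_3)\mapsto(Y_1,Y_1+Y_2)=\big(\mathbf H_{\rm i}X_2+\mathbf H_{\rm c}X_3,\ (\mathbf H_{\rm d}+\mathbf H_{\rm i})X_2\big)$$
has rank $n_{\rm i}+n_{\rm c}$. Transmitters 2 and 3 both know $W_1,W_2$, so they can prescribe $B$ of the bits of $(Y_1,Y_2)$. Hence $C_{\rm CMS}=B$. ∎

For example, $(n_{\rm d},n_{\rm i},n_{\rm c},n_{33})=(1,3,0,0)$ satisfies (6), but $C_{\rm CR}\le2<3=C_{\rm CMS}$.

Theorem 4 of [1] also asserts that the CR and CMS sum-rate bounds coincide when $n_{33}\le n_{\rm c}<n_{\rm i}<n_{\rm d}$ and $2n_{\rm d}\le3n_{\rm i}+n_{\rm c}$. This is correct. In that range the CR bounds [4, (11b), (11d)] are $2n_{\rm d}-n_{\rm i}+n_{\rm c}=B$ and $2\max\{n_{\rm d}-n_{\rm i},n_{\rm i}\}+2n_{\rm c}\ge2n_{\rm i}+2n_{\rm c}\ge B$.

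## VI. Capacity Results for the Gaussian Channel

Define
$$\rho:=\frac{|b|^2}{1+n|c|^2},\qquad U:=n\log(1+|a|^2)+\log(1+\rho)+\log(80n).$$

**Theorem 3 (Main theorem).** *Let $K\ge3$ and assume (3). Then $C_{\rm CMS}\le U$ and $\overline C\le U$. Moreover:*

1. *If $|b|\le|c|$, then $U-C_{\rm CR}\le\log(80K)<\Gamma_1$.*
2. *For every $b$, $U-C_{\rm CoMS}\le\log\big(440K(K-1)\big)<\Gamma_2$.*

*Proof.* **Converse.** By Theorem 1 it suffices to show $\Phi\le U$. Express $\mathbf X$, $\mathbf Y$ and the primary noises in an orthonormal basis whose first vector is $(1,\dots,1)/\sqrt n$. In the new coordinates, marked by primes, (2) becomes
$$Y_1'=(a+ng)X_1'+\sqrt n\,cX_K+Z_1',\qquad Y_j'=aX_j'+Z_j'\quad(2\le j\le n).\tag{8}$$
By (3), $n|g|\le\sqrt n|c|$ and $|a|\ge d-|g|\ge(1-1/\sqrt2)|c|$. Thus $|c|\le(2+\sqrt2)|a|$, and
$$|a+ng|^2+n|c|^2\le n|a|^2\Big[\big(\tfrac1{\sqrt2}+2+\sqrt2\big)^2+(2+\sqrt2)^2\Big]\le29n|a|^2.$$

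Divide $Y_1'$ by $\sqrt{29n}$, which lowers the entropy by $\log(29n)$ per channel use. By Cauchy–Schwarz, the $n$ outputs then have total power at most
$$|a|^2\Big(\sum_{j\le n}\mathsf P(X_j')+\mathsf P(X_K)\Big)+n\le K(1+|a|^2).$$
Maximum entropy, together with $29(K/n)^n<29e<80$, gives
$$\tfrac1Nh(\mathbf Y^N)\le\log(80n)+n\log\big(\pi e(1+|a|^2)\big).\tag{9}$$

By (8), the pair $(\mathbf X,\mathbf Y)$ reveals $\sqrt n\,cX_K+Z_1'$. By (1), this yields an estimate $\widehat X_K$ with error power at most $1/(1+n|c|^2)$. Subtracting $\sum_{k\le n}h_{Kk}X_k+b\widehat X_K$ from $Y_K$ leaves power at most $1+\rho$. Hence
$$\tfrac1Nh(Y_K^N\mid\mathbf X^N,\mathbf Y^N)\le\log\big(\pi e(1+\rho)\big).\tag{10}$$
Adding (9) and (10) proves $\Phi\le U$.

**Achievability.** Each user draws an independent i.i.d. codebook, and transmitter $K$ computes its input from the selected codewords symbol by symbol. Averaged over the other codebooks, each user sees a memoryless point-to-point channel and achieves its mutual information [12, Chapter 3].

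It suffices to meet the power constraints in expectation. Indeed, append $\delta N$ idle slots and send zeros in place of any sequence that exceeds the energy budget. By the law of large numbers this happens with vanishing probability, and we then let $\delta\to0$.

We use
$$X_j\sim\mathcal N(0,1-\varepsilon)\quad(j\le n),\qquad X_K=-\frac gc\sum_{k\le n}X_k+V,$$
where $V$ has mean zero and power $\varepsilon$ and is independent of $\mathbf X$. If $c=0$, then $g=0$ and we read $g/c$ as zero. By (3), $\mathbb E|X_K|^2\le1$. The primary interference cancels:
$$Y_j=aX_j+cV+Z_j,\qquad j\le n.\tag{11}$$

*Part 1.* Take $\varepsilon=0$ and $V=0$. Then $C_{\rm CR}\ge n\log(1+|a|^2)$. If $|b|\le|c|$, then $\rho\le1/n$, so the gap to $U$ is at most $\log(80K)$.

*Part 2.* By Part 1 we may assume $b\ne0$. Take $\varepsilon=1/(K+n|c|^2)$, so that
$$\frac{1-\varepsilon}{1+\varepsilon|c|^2}=\frac nK,\qquad \varepsilon|b|^2\ge\frac\rho K.\tag{12}$$
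Let $Q\subset\mathbb C$ be a square of area $6\varepsilon$ centered at zero. Write $\bmod\,Q$ for reduction into $Q$ modulo the corresponding square lattice. We have $Y_K/b=J+V+Z_K/b$, where $J$ is a linear function of $\mathbf X$ and is therefore known to transmitter $K$.

User $K$ draws its code symbols $T$ uniformly from $Q$ and sets
$$V=(T-J)\bmod Q.$$
Given $\mathbf X$, this is uniform on $Q$. So $V$ is independent of $\mathbf X$, with mean zero and power $\varepsilon$, as required.

For a primary user, bound $h(X_j\mid Y_j)$ by applying (1) and maximum entropy to (11). With (12), this gives
$$I(X_j;Y_j)\ge\log\Big(1+\frac nK|a|^2\Big)\ge\log(1+|a|^2)-\log\frac Kn.\tag{13}$$

Receiver $K$ forms $(Y_K/b)\bmod Q=(T+Z_K/b)\bmod Q$, which is uniform on $Q$. Reduction modulo $Q$ adds density values together, so it cannot increase differential entropy. Therefore
$$I_K:=I(T;Y_K)\ge\log(6\varepsilon)-\log\frac{\pi e}{|b|^2}\ge\log\frac{2\rho}{3K},$$
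by (12) and $\pi e<9$. Since also $I_K\ge0$,
$$1+\rho\le\big(1+\tfrac32K\big)2^{I_K}\le2K\,2^{I_K}.\tag{14}$$
By (13) and (14), the gap to $U$ is at most
$$\log(80n)+n\log(K/n)+\log(2K)\le\log(160e\,nK)<\log(440nK).$$
The comparisons with $\Gamma_1$ and $\Gamma_2$ are checked in the Appendix. ∎

*Remark 1 (The threshold).* In [1, Theorem 7] the relay condition is printed as $|h_{KK}|\le|h_{\rm c}|^2$. A square is missing on the left, as the corresponding condition in [1, Theorem 5] indicates.

The printed version is false. Take $g=0$, $d=c=t$ and $b=t^2$, and let $t\to\infty$. Part 2 gives $C_{\rm CMS}\ge K\log t^2-O(1)$. But $C_{\rm CR}$ does not depend on $b$, so evaluating $U$ at $b=0$ gives $C_{\rm CR}\le n\log t^2+O(1)$. Since Part 2 holds for all $b$, it covers the second half of that theorem under either reading.

*Remark 2 (The outer bound).* Theorem 3 bounds the gap both to $C_{\rm CMS}$ and to the outer bound (5). The proof in [1] relaxes (5) further, to
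$$\log\big(1+(d+(n-1)|g|+|c|)^2\big)+(n-1)\log(2+|a|^2)+\log(1+\rho).$$
When $|b|\le|c|$, our relay rate is within $\Gamma_1$ of this expression too. This follows term by term, since (3) gives $d+(n-1)|g|+|c|\le\sqrt A\,|a|$.

For large $K$, however, this relaxation cannot yield $\Gamma_2=O(\sqrt K)$. At $d=g=c=0$ and $b=1$ it exceeds the sum-capacity by $K-2$ bits. The rotation (8) avoids this loss of one bit per user because it keeps the noise white.

## VII. Conclusion

For symmetric Gaussian networks satisfying (3), one cognitive transmitter achieves the sum-capacity of cumulative message sharing to within $O(\log K)$ bits. Both halves of the proof use the fact that the primary receivers share a single interference term. We have not determined whether the gap can be made independent of $K$, and the argument does not address unequal cross gains among the primary users.

## Appendix: Comparison of the Constants

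We have
$$\sqrt A=(s-1)+4+\frac2{s-1}\ge4+2\sqrt2,$$
so $A>46$. For $n\ge3$, the inequality $2^n\ge2K$ gives $2^{\Gamma_1}>92K>80K$. For $n=2$, $\sqrt A=5+3\sqrt2>9$, so $2^{\Gamma_1}>324>80K$.

Bernoulli's inequality gives $\kappa^n\ge3-1/n\ge5/2$. The binomial expansion up to second order gives
$$\Big(1+\frac2{s-1}\Big)^{n-1}\ge1+2(s+1)+2(n-2)\frac{s+1}{s-1}\ge2n+1.$$
Hence $2^{\Gamma_2}>115(2n+1)^2>460nK>440nK$.
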